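\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Avoided crossings and Landau--Zener kinetics in the bulk and at the soft edge of slowly driven GOE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large level curvatures of a random matrix come from rare, narrow avoided crossings. The same events cause transitions between levels when the perturbation is applied slowly in time. Wilkinson predicted in 1988 that, with time-reversal symmetry, the level index then performs a random walk whose rate grows as the power $3/2$ of the driving speed $v$. We derive this law from the Schr\"odinger equation for $H=A\cos vt+B\sin vt$, where $A,B$ are independent GOE matrices of size $N\to\infty$. We assume that $v$ is smaller, by a power of $N$, than the speed at which the Landau--Zener regime ends. We treat times of the order of the inverse transition rate, subject to $vt\le\pi/2$. In the bulk and at the soft edge, the narrow avoided crossings converge to a Poisson process and their phases become independent and uniform. The propagator converges in law to a Poisson product of two-level Landau--Zener matrices. Hence the mean occupations obey a master equation, with Wilkinson's constant in the bulk, and free fermions follow the symmetric exclusion process. At the edge, transport of the ground state from $A$ to $B$ has a nontrivial success probability on the time scale $N^{7/6}$, and the largest curvature of the lowest level along the way has a Fr\'echet limit law.
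\end{abstract}

\section{Introduction}

Let $A$ belong to the Gaussian Orthogonal Ensemble (GOE) of real symmetric $N\times N$ matrices, with density proportional to $e^{-\frac N4\Tr A^2}$. Its eigenvalues $\lambda_1<\dots<\lambda_N$ have the joint density
\begin{equation}\label{jpd}
Z_N^{-1}\,e^{-\frac N4\sum_j\lambda_j^2}\prod_{j<k}(\lambda_k-\lambda_j)
\end{equation}
and fill $[-2,2]$ with limiting density $\rho(E)=\frac1{2\pi}\sqrt{4-E^2}$. Their spacing is $1/(N\rho)$ in the bulk. It is of order $N^{-2/3}$ at the soft edge, where they converge to the Airy$_1$ process \cite{TW}.

Under a perturbation $A+\gamma B$, the coefficient of $\gamma^2$ in the $m$-th eigenvalue is the level curvature
\begin{equation}\label{curv}
C_m=\sum_{n\ne m}\frac{\langle u_n,Bu_m\rangle^2}{\lambda_m-\lambda_n},
\end{equation}
where $u_n$ are the eigenvectors of $A$. Its bulk distribution was conjectured in \cite{ZD} and derived in \cite{vO}. Fyodorov \cite{F} continued the calculation for the unitary ensemble to the soft edge, and raised the question of how sensitive the extreme eigenvalue is. In both regions the distribution has a power tail, produced by rare close approaches of two levels \cite{F,Gaspard}.

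These rare events govern the response to a perturbation that is switched on slowly. The standard model is
\begin{equation}\label{model}
i\,\frac{d\psi}{dt}=H(vt)\psi,\qquad H(\theta)=A\cos\theta+B\sin\theta,
\end{equation}
with $B$ an independent copy of $A$. Wilkinson \cite{W} combined the mean density of avoided crossings (see also \cite{ZK}) with the Landau--Zener formula \cite{LZ}. He predicted diffusion of the level index at a rate proportional to $v^{3/2}$, instead of the $v^2$ of linear response. His argument assumes that successive crossings are independent and that they do not interfere. Neither is evident, since $H$ and $H'$ at one value of $\theta$ determine the whole path. Skvortsov \cite{Sk} posed the derivation of this law from the nonlinear $\sigma$-model as an open problem. Grabarits, Kormos, Lovas and Zar\'and \cite{GKLZ} found numerically that fermions driven by (\ref{model}) behave like a classical exclusion process. Rigorous results exist for a single avoided crossing \cite{Hag}, for the smallest gaps of a single matrix \cite{BAB}, and for the decorrelation of eigenvectors and of extreme eigenvalues along a path \cite{CEHK}. We know of no derivation of Wilkinson's kinetic law from (\ref{model}), and we give one here.

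To state it, we fix one of two spectral regions.
\begin{itemize}
\item \emph{Bulk.} Fix $E\in(-2,2)$ and indices $k_0$ with $k_0/N\to\int_{-2}^E\rho$. Give the eigenvalue $\lambda_{k_0+k}$ the label $k\in\mathbb Z$, and put $\Delta=1/(N\rho(E))$.
\item \emph{Soft edge.} Keep the labels $k=1,2,\dots$, and put $\Delta=N^{-2/3}$.
\end{itemize}
A level moves by about one spacing when $\theta$ changes by $\ell=\Delta\sqrt N$. With $\theta=\ell x$, equation (\ref{model}) becomes
\begin{equation}\label{scaled}
i\eta^2\psi'=h(x)\psi,\qquad h(x)=\frac{H(\ell x)}\Delta,\qquad \eta^2=\frac{v}{\Delta^2\sqrt N}.
\end{equation}
The Landau--Zener regime is $\eta\ll1$, and the kinetic time is $\tau=\eta x$. Throughout the paper $0\le\tau\le T$, and we assume that
\begin{equation}\label{range}
\eta\le N^{-c},\qquad T\ell/\eta\le\pi/2,\qquad\text{with $c,T>0$ fixed.}
\end{equation}

Almost surely the eigenvalues $a_k(x)$ of $h(x)$ are simple for all $x$. Let $u_k(x)$ be continuous real unit eigenvectors, with independent random signs at $x=0$. We call the pair of levels $k,k+1$ the \emph{bond} $k$. With $W_{jk}=\langle u_j,h'u_k\rangle$, its gap and relative velocity are
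\[
g_k=a_{k+1}-a_k,\qquad w_k=\sqrt{(W_{k+1,k+1}-W_{kk})^2+4W_{k,k+1}^2}.
\]
The limiting law of $g_k(0)$ has a density asymptotic to $q_kg$ as $g\to0$, with $0<q_k<\infty$ (Lemma \ref{gaps}). In the bulk $q_k=\pi^2/6$ \cite{Mehta}. At the edge $q_k$ is a constant of the Airy$_1$ process.

\begin{theorem}\label{poisson}
Assume (\ref{range}). To every local minimum $x\in[0,T/\eta]$ of $g_k$ attach the point $(\tau,b,w)=(\eta x,\,g_k(x)/\eta,\,w_k(x))$. Fix $U<\infty$ and finitely many bonds $k$. As $N\to\infty$, the points with $b\le U$ converge in law to independent Poisson processes with intensities
\begin{equation}\label{intensity}
\frac{q_k}{4\pi}\,w^2e^{-w^2/8}\,d\tau\,db\,dw .
\end{equation}
\end{theorem}

Let $\psi_j$ solve (\ref{scaled}) with $\psi_j(0)=u_j(0)$. The propagator in the adiabatic basis is
\[
\cU_N(\tau)_{kj}=\exp\Big(\frac i{\eta^2}\int_0^xa_k\Big)\,\langle u_k(x),\psi_j(x)\rangle,\qquad x=\tau/\eta .
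\]
In this representation the scattering matrix of the two-level Landau--Zener problem is
\begin{equation}\label{L}
L(y,\vartheta)=\begin{pmatrix}\alpha(y)&-e^{-y/2-i\vartheta}\\ e^{-y/2+i\vartheta}&\overline{\alpha(y)}\end{pmatrix},\qquad \|L(y,\vartheta)-1\|\le C\min(1,1/y).
\end{equation}
Here $\alpha$ is a continuous function with $|\alpha|^2=1-e^{-y}$, defined in Appendix B. On each bond $k$ take an independent Poisson process of points $(\tau,y,\vartheta)$ with intensity
\begin{equation}\label{nu}
\nu_k\,d\tau\,\frac{dy}{\sqrt{\pi y}}\,\frac{d\vartheta}{2\pi},\qquad \nu_k=\frac{3\,\Gamma(3/4)}{2^{1/4}\pi}\,q_k .
\end{equation}
Let each point act by $L(y,\vartheta)$ on the coordinates $k,k+1$. For a finite interval $I$ of levels, let $\cU^I(\tau)$ be the time-ordered product of these matrices up to time $\tau$, over the bonds inside $I$. The product converges absolutely by (\ref{L}). We write $e_j$ for the coordinate vectors.

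\begin{theorem}\label{main}
As $I$ exhausts the labels, $\cU^I(\tau)e_j$ converges in $\ell^2$, in probability, to a limit $\cU(\tau)e_j$. Under (\ref{range}), any finite collection of columns $\cU_N(\tau)e_j$ with $0\le\tau\le T$ converges jointly in law in $\ell^2$ to the corresponding columns $\cU(\tau)e_j$.
\end{theorem}

Section 3 deduces the master equation, the exclusion process, and the consequences for the ground state. Our results concern the GOE and bounded kinetic times. We do not treat longer times, and we do not claim convergence of unbounded observables such as the mean energy.

Section 2 contains the proofs, which are the same in both spectral regions. We split off from $(A,B)$ a Gaussian component whose effect on the levels is slightly larger than $\eta$. It displaces the gaps of distant crossings almost independently. This produces a Poisson process, by a mechanism that goes back to Dobrushin \cite{Dob}. A two-time estimate shows that the intensity is not random. The phases are randomized by crossings too wide to cause transitions: a crossing with gap $g$ adds to the phase a singular term proportional to $g^2\log g$, which the analytic contribution of the rest of the path cannot cancel. The a priori estimates are proved in Appendix A, and the adiabatic asymptotics in Appendix B.

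\section{Avoided crossings and transitions: general consideration}

\subsection{Scales and a priori estimates}

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\Pp(|X|>N^\xi Y)\le N^{-D}$ for all fixed $\xi,D>0$ and large $N$. By (\ref{range}), $\eta$ lies between two negative powers of $N$, so any positive power of $\eta$ absorbs the factors $N^\xi$. We use the scales
\[
\omega=\eta^{-1/100},\qquad \sigma=\eta\omega,\qquad \delta=\eta\omega^2,\qquad r=\eta^{4/5},\qquad d=\eta^{1/10}.
\]
Let $\cB$ be a fixed finite set of consecutive bonds, and $\cB^+$ the same set together with its neighbouring bonds. Level indices that are not summed over belong to $\cB^+$. At the edge we put $g_0=\infty$.

Three published results are used.

\smallskip\noindent\textbf{Rigidity} \cite{EYY}. The $j$-th eigenvalue of $A$ differs from the $j/N$-quantile of $\rho$ by $O_\prec(N^{-2/3}\min(j,N+1-j)^{-1/3})$. In particular
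\begin{equation}\label{rigid}
\sum_j\min\big(1,(a_j-a_k)^{-2}\big)\prec1 .
\end{equation}

\noindent\textbf{Limit of a gap.} The gap $g_k(0)$ converges in law. At the edge the limit is the $k$-th gap of the Airy$_1$ process \cite{TW}. In the bulk it is the GOE spacing law \cite{Mehta}; this holds for an individual index by \cite{EY}.

\smallskip\noindent\textbf{Coupling} \cite[Theorem 2.8, Corollary 3.2]{Bo}. Start two Dyson Brownian motions preserving (\ref{jpd}) from independent GOE spectra, and drive them by the same noise. At a time $t\in[N^{-1+c'},1]$, with $c'>0$ fixed, corresponding eigenvalues differ by $O_\prec(1/(Nt))$. Corresponding bulk gaps differ by $O_\prec(1/(N^2t))$.

\smallskip
Take independent copies $h_0,h_1$ of the path $h$ and set
\[
h(x,s)=\cos(\ell s)\,h_0(x)+\sin(\ell s)\,h_1(x).
\]
For each $s$ this is again a copy of $h$. At every point $(x,s)$, the matrices $\ell h$, $\partial_xh$, $\partial_sh$ and $\ell^{-1}\partial_x\partial_sh$ are independent copies of $\sqrt NA$. Also $\partial_x^2h=\partial_s^2h=-\ell^2h$. Thus $w_k(x)$ is independent of $h(x)$ and has density $\frac w4e^{-w^2/8}$. First-order perturbation theory and (\ref{rigid}) give
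\begin{equation}\label{lip}
|a_k(x,s)-a_k(x',s')|\prec|x-x'|+|s-s'|+N^{-10},\qquad
\|\partial u_k\|\prec\frac1{\min(1,g_{k-1},g_k)},
\end{equation}
where $\partial$ is $\partial_x$ or $\partial_s$.

The first bound holds for all pairs of points simultaneously: integrate along the segments joining the points of a polynomially fine net. Every other $\prec$ bound below holds simultaneously at all points where the gaps bordering the eigenspaces involved exceed $\eta^2$. Indeed, the quantities concerned are $N^C$-Lipschitz there, so a net again suffices.

\begin{lemma}\label{gaps}
(i) The density of $g_k(0)$ is $g\,q_{k,N}(g)$, where $q_{k,N}\le C$ and $q_{k,N}(g_N)\to q_k\in(0,\infty)$ whenever $g_N\to0$. If $\mu_k$ is the mean of the limiting law, then $q_k\le C_0\mu_k^{-2}$ with an absolute constant $C_0$.

(ii) Let $0<|x|\le2/\ell$. Let $\mathcal E$ be an event determined by $h(0)$ and by the gaps $g_l(x)$, $l\in\cB^+\setminus\{k\}$. For fixed $\xi,D>0$, large $N$ and all $\varepsilon>0$,
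\[
\Pp\big(\mathcal E,\ g_k(x)\le\varepsilon\big)\le\frac{N^\xi\varepsilon^2}{\min(1,x^2)}\,\Pp(\mathcal E)+N^{-D}.
\]
\end{lemma}

\begin{lemma}\label{overlap}
For $1\le|x-x'|\le2/\ell$ one has $\langle u_j(x),u_k(x')\rangle\prec1/|x-x'|$.
\end{lemma}

For a symmetric $2\times2$ matrix $m$ put $[m]=(m_{22}-m_{11},\,2m_{12})$. The length of this vector is the gap of $m$.

\begin{lemma}\label{two}
Suppose that $g_k\le\eta^{1/2}$ and $g_{k\pm1}\ge d$ at $(x_0,s_0)$, and let $\varrho=|x-x_0|+|s-s_0|\le\eta^{1/2}$. Transport the frame $f=(u_k,u_{k+1})$ parallel along the segment from $(x_0,s_0)$ to $(x,s)$, within the spectral subspace of these two levels. Then $f$ has derivative $O_\prec(1/d)$, and at $(x,s)$
\begin{align*}
[f^Thf]&=\big[f^T\big(h+(x-x_0)\partial_xh+(s-s_0)\partial_sh\big)f\big]_{(x_0,s_0)}+O_\prec(\varrho^2/d),\\
w_k&=w_k(x_0,s_0)+O_\prec(\varrho/d),\qquad \partial_x^2(g_k^2)=2w_k^2+O_\prec(g_k/d).
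\end{align*}
\end{lemma}

\subsection{Narrow avoided crossings are isolated}

By a \emph{crossing} we mean a local minimum in $[0,T/\eta]$ of some $g_k$, $k\in\cB$, with value at most $\delta$. Crossing $i$ has a bond $k_i$, a position $x_i$, a gap $\bar g_i$ and a velocity $\bar w_i$.

\begin{proposition}\label{regular}
With probability tending to one the path is \emph{regular}, in the following sense.

(a) If $g_k(x)\le\delta$ with $k\in\cB$ and $x\in[0,T/\eta]$, then $g_k(x)\ge\eta/\omega$ and $w_k(x)\ge\omega^{-2}$. All other gaps in $\cB^+$ are then at least $2d$, and $x$ is within $r/2$ of a crossing on the bond $k$.

(b) There are at most $\omega^3$ crossings, and they are at least $\eta^{-1/2}$ apart.
\end{proposition}

\begin{proof}
By (\ref{lip}) and Lemma \ref{gaps}(i), the probability that a gap falls below $\delta$ within distance $\eta^{1/2}$ of a given point tends to zero. So endpoints play no role, here or later.

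Take a grid of mesh $\delta$. If $g_k(x)\le\delta$, then $g_k\le N^\xi\delta$ at the nearest grid point. Up to factors $N^{C\xi}$, the expected number of such grid points is at most $\delta^2/(\eta\delta)=\omega^2$. Requiring another gap to be below $3d$ gains a factor $d^2$, by Lemma \ref{gaps}(ii) and stationarity. This proves the claim on the other gaps, so Lemma \ref{two} applies. Requiring $w_k\le2\omega^{-2}$ gains a factor $\omega^{-4}$, which proves the claim on $w_k$. A grid of mesh $\eta/\omega$ shows in the same way that $g_k\ge\eta/\omega$ everywhere.

By Lemma \ref{two}, $(g_k^2)''\ge\omega^{-4}$ within distance $\eta^{1/2}$ of $x$. Hence $g_k$ has exactly one local minimum there, at distance at most $2\delta\omega^2<r/2$ from $x$. No other bond has a crossing there. By Lemma \ref{gaps}(ii), the expected number of pairs of the above grid points at a distance between $\eta^{1/2}/2$ and $2\eta^{-1/2}$ is at most
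\[
N^{C\xi}\,\frac{\omega^2}{\delta}\int_{\eta^{1/2}/2}^{2\eta^{-1/2}}\frac{\delta^2\,dx}{\min(1,x^2)}\le N^{C'\xi}\omega^4\eta^{1/2}\to0 .
\]
Finally, distinct crossings give distinct grid points, so Markov's inequality bounds their number.
\end{proof}

At a crossing $g_k'=0$, so $W_{kk}=W_{k+1,k+1}$. Apply Lemma \ref{two} to a crossing of a regular path $h_0$. For $|x-x_i|\le2r$ and $0\le s\le\sigma$ it gives
\begin{equation}\label{hyper}
\begin{split}
g_{k_i}(x,s)&=\sqrt{(\bar g_i+s\zeta_i)^2+(\bar w_i(x-x_i)+s\zeta_i')^2}+O_\prec(\eta^{3/2}),\\
w_{k_i}(x,s)&=\bar w_i+O_\prec(\eta^{7/10}).
\end{split}
\end{equation}
Here $(\zeta_i,\pm\zeta_i')=[f^T\ell h_1(x_i)f]$, where $f$ is the eigenvector frame of $h_0(x_i)$ and the sign is that of $W_{k_i,k_i+1}$.

\subsection{A law of large numbers on the scale $\sigma$}

Let $\varphi$ be the centred normal density of variance $4$.

\begin{proposition}\label{lln}
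Let $k\in\cB$, let $J\subset[0,T]$ be an interval, and let $\beta$ be a bounded Lipschitz function. Then, in probability,
\[
\frac{2\eta}\sigma\sum_{i:\ k_i=k,\ \eta x_i\in J}\varphi(\bar g_i/\sigma)\,\beta(\bar w_i)\ \longrightarrow\ |J|\,\frac{q_k}{4\pi}\int_0^\infty\beta(w)\,w^2e^{-w^2/8}\,dw .
\]
\end{proposition}

\begin{proof}
Put $F(x)=e^{-g_k(x)^2/8\sigma^2}w_k(x)\beta(w_k(x))$. The region $g_k>\delta$ contributes negligibly to $\int F$. By (\ref{hyper}) with $s=0$, crossing $i$ contributes $8\pi\sigma\varphi(\bar g_i/\sigma)\beta(\bar w_i)+O_\prec(r\eta^{1/2})$. So the left side above equals
\[
\frac{\eta}{4\pi\sigma^2}\int_{J/\eta}F(x)\,dx+o(1).
\]
By Lemma \ref{gaps}(i), $\sigma^{-2}\E F\to4q_k\,\E[w\beta(w)]$, which gives the stated limit for the mean.

It remains to bound the variance. Write $F=F_0+F_1$ with $F_0(x)=\E[F(x)\,|\,h(x)]$, and let $c_m(x)$ be the covariance of $F_m(0)$ and $F_m(x)$. Both $F_m$ are negligible unless $g_k\le N^\xi\sigma$. Lemma \ref{gaps} therefore gives
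\begin{equation}\label{near}
c_m(x)\prec\sigma^2\min\Big(1,\frac{\sigma^2}{\min(1,x^2)}\Big).
\end{equation}
Put $x_*=1/(\eta\sqrt\omega)$. We claim that
\begin{equation}\label{far}
c_m(x)\prec\sigma^4\omega^{-1/2}\qquad\text{for }x_*\le x\le T/\eta .
\end{equation}
These two bounds show that $\eta\sigma^{-4}\int_0^{T/\eta}|c_m|\prec\eta/\sigma+\eta x_*+\omega^{-1/2}\to0$, as required.

The function $F_0$ depends only on the gap. The spectra of $H(0)$ and $H(\ell x)$ are distributed as a stationary Dyson Brownian motion at times $0$ and $t$, where $e^{-t/2}=\cos\ell x$. By reversibility $c_0$ is nonnegative and nonincreasing, so it suffices to take $x=x_*$. Then $t\asymp\ell^2x_*^2$ lies in the range of the coupling theorem. In both spectral regions, that theorem gives a copy $\tilde g$ of the gap, independent of $g_k(0)$, with $g_k(x_*)-\tilde g\prec x_*^{-2}=\eta\sigma$. Hence $c_0(x_*)\prec\eta\sigma^4$.

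For $F_1$, define a path $\tilde h$ by keeping $h(0)$ and resampling the $2\times2$ block of $h'(0)$ on the levels $k,k+1$. Then $\E[F_1(0)\tilde F_1(x)]=0$. Interpolate between the two blocks by a rotation, which preserves the law of the path. Along the interpolation, the derivative of $h(x)$ has norm $O_\prec(x)$ and is supported on the span of $u_k(0),u_{k+1}(0)$. Lemma \ref{overlap} gives
\[
\tilde a_j(x)-a_j(x)\prec1/x\le\sigma\omega^{-1/2},
\]
and the same holds at $x+r$. If $g_k(x)\prec\sigma$ and $g_{k\pm1}(x)\ge2d$, then Lemma \ref{two} gives $w_k(x)=g_k(x+r)/r+O_\prec(\sigma/r)$, and likewise for $\tilde h$. Since $\sigma/r<\omega^{-1/2}$,
\[
F_1(x)-\tilde F_1(x)\prec\big(\omega^{-1/2}+\mathbf 1\{\min g_{k\pm1}(x)<2d\}\big)\,\mathbf 1\{g_k(x)\le N^\xi\sigma\}+N^{-D}.
\]
Multiply by $|F_1(0)|$ and apply Lemma \ref{gaps}(ii), twice for the second term. This gives $c_1(x)\prec\sigma^4(\omega^{-1/2}+d^2)$ and proves (\ref{far}).
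\end{proof}

\subsection{Poisson statistics: proof of Theorem \ref{poisson}}

Realize the path as $h(\cdot,\sigma)$. We may assume that it and $h_0$ are both regular. By (\ref{lip}), a point where $g_k(x,\sigma)\le U\eta$ lies within $r/2$ of a crossing $i$ of $h_0$. By (\ref{hyper}), the points of Theorem \ref{poisson} are, up to errors $o(1)$, those among
\begin{equation}\label{marks}
\big(\eta x_i,\ |\bar g_i+\sigma\zeta_i|/\eta,\ \bar w_i\big)
\end{equation}
whose second coordinate is at most $U$.

Condition on $h_0$. We have $\zeta_i=\Tr(\ell h_1(x_i)X_i)$, where $X_i=u_{k_i+1}u_{k_i+1}^T-u_{k_i}u_{k_i}^T$ is built from the eigenvectors of $h_0(x_i)$. For symmetric $X,Y$,
\begin{equation}\label{cov}
\E\big[\Tr(\ell h_1(x)X)\,\Tr(\ell h_1(x')Y)\big]=2\cos(\ell(x-x'))\Tr XY .
\end{equation}
So the $\zeta_i$ are jointly normal with variance $4$. By Lemma \ref{overlap} and Proposition \ref{regular}(b), their covariances are $O_\prec(\eta)$ and there are at most $\omega^3$ of them. By Pinsker's inequality their law is within $O_\prec(\omega^3\eta)$ of a product law in total variation.

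We may thus take the points (\ref{marks}) to be independent. The density of the second coordinate at $b\le U$ is
\[
\frac\eta\sigma\big(\varphi(\bar g_i/\sigma+b/\omega)+\varphi(\bar g_i/\sigma-b/\omega)\big).
\]
This is $O(1/\omega)$. It equals $(2+o(1))\frac\eta\sigma\varphi(\bar g_i/\sigma)$ if $\bar g_i\le\sigma\sqrt\omega$, and it is negligible otherwise. By Proposition \ref{lln}, the sum of the laws of the points converges in probability to (\ref{intensity}) on $\{b\le U\}$. The Poisson limit theorem for independent rare points completes the proof. \qed

\subsection{The propagator in terms of crossings}

To a crossing $i$ of a regular path, on the bond $k$, attach
\begin{equation}\label{theta}
b_i=\frac{\bar g_i}\eta,\qquad y_i=\frac{\pi b_i^2}{2\bar w_i},\qquad \vartheta_i=\frac1{\eta^2}\int_0^{x_i}g_k\,dx+\pi\chi_i,\qquad L_i=L(y_i,\vartheta_i).
\end{equation}
Near $x_i$ the two eigenvectors turn through a right angle, and $\chi_i\in\{0,1\}$ records the direction of the turn. It is determined by the sign of $\langle u_{k+1}(x_i-r),u_k(x_i+r)\rangle=\pm1+o(1)$. A direct integration shows that the map $(b,w)\mapsto y$ sends (\ref{intensity}) to the measure $\nu_k\,d\tau\,dy/\sqrt{\pi y}$ of (\ref{nu}).

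Let $I\ni j$ be a finite interval of levels, and let $\cB$ contain all bonds that touch $I$. A \emph{boundary bond} has exactly one level in $I$. Let $\cU_N^I(\tau)$ be the ordered product of the $L_i$ with $\eta x_i\le\tau$, over the bonds inside $I$. Define the leakage
\[
\cL_N^I=\sum_{i\text{ on a boundary bond}}\|L_i-1\|\;\big|\cU_N^I(\eta x_i)_{K_i,j}\big|,
\]
where $K_i$ is the level of $I$ on the bond of crossing $i$.

\begin{proposition}\label{product}
For fixed $\tau\le T$, we have $\|\cU_N(\tau)e_j-\cU_N^I(\tau)e_j\|\le\cL^I_N+o(1)$ in probability.
\end{proposition}

The proof is in Appendix B. We also need to discard the crossings with large $b_i$. On the interval $|x-x_i|\le\bar g_i/\bar w_i$ we have $\bar g_i\le g_{k_i}\le2\bar g_i$ and $w_{k_i}\asymp\bar w_i$. So for fixed $p\ge0$, on an event of probability $1-o(1)$,
\begin{equation}\label{tail}
\sum_{b_i>U}\frac{\bar w_i^p}{b_i^2}\le C\eta^2\sum_{k\in\cB}\int_0^{T/\eta}\frac{w_k^{p+1}}{g_k^3}\,\mathbf 1\{g_k\ge U\eta\}\,dx .
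\end{equation}
By Lemma \ref{gaps}(i) the right side has mean at most $C/U$. The case $p=1$ bounds $\sum_{b_i>U}\|L_i-1\|$.

\subsection{Equidistribution of the phases}

\begin{proposition}\label{phases}
Theorem \ref{poisson} remains true if each point carries the extra mark $\vartheta_i$ modulo $2\pi$. In the limit these marks are independent and uniform.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction.} Call a crossing of $h(\cdot,\sigma)$ \emph{active} if it lies on one of the given bonds and has $b\le U$. Number the active crossings by their positions $\hat x_1<\hat x_2<\dots$. Take $\cB$ to contain the given bonds and their neighbours. Fix $m\ge1$ and $0\ne(n_1,\dots,n_m)\in\mathbb Z^m$, and put $\Theta=\sum_l n_l\vartheta_l$. By Theorem \ref{poisson} it suffices to show that
\begin{equation}\label{fourier}
\E[\Psi e^{i\Theta}]\to0 .
\end{equation}
Here $\Psi$ vanishes unless there are exactly $m$ active crossings, and is then a bounded Lipschitz function of their bonds and marks, compactly supported in $0<\tau_1<\dots<\tau_m$.

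Let $l_*$ be the last index with $n_l\ne0$. By a partition of unity we may assume two things on the support of $\Psi$. First, crossing $l_*$ lies on a fixed bond $k$. Second, a fixed interval $J$ lies between $\tau_{l_*-1}$ and $\tau_{l_*}$, where $\tau_0=0$.

\emph{Step 2: one Gaussian variable.} By Proposition \ref{lln}, with probability $1-o(1)$ the path $h_0$ has a crossing $j$ on the bond $k$ such that $\eta x_j$ is in the middle third of $J$ and $z:=\bar g_j/\sigma\le\log N$. Choose the first one and put $\zeta=\zeta_j$. Conditionally on $h_0$, formula (\ref{cov}) gives
\[
h(x,\sigma)=h^\perp(x)+\zeta V(x),\qquad V(x)=\frac{\sin\ell\sigma}{2\ell}\cos(\ell(x-x_j))\,X_j,\qquad \|V\|\le\frac\sigma2,
\]
with $h^\perp$ independent of $\zeta$. We condition on $h^\perp$ as well.

Fix a large integer $M$. Call a value of $\zeta$ \emph{good} if
\begin{itemize}
\item both paths are regular, and all the $\prec$ estimates above hold;
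\item all gaps in $\cB^+$ at $x=0$ exceed $d$, and no crossing has $|b-U|\le\eta^{1/4}$;
\item $|\zeta|\le M$ and $|z+\zeta|\ge3/M$.
\end{itemize}
The total probability that $\zeta$ is not good is $o(1)+O(1/M)$. Divide $[-M,M]$ into intervals of length $1/M$. Consider one such interval $Z$ that contains a good value $\zeta^0$.

For $i\ne j$, the variables $\zeta_i,\zeta_i'$ change by $O_\prec(\eta)$ as $\zeta$ runs over $Z$, by Lemma \ref{overlap}. By (\ref{hyper}), the active crossings are therefore the same for all good $\zeta\in Z$, and $\Psi$ is constant up to $o(1)$. We may assume that $\Psi\ne0$ at $\zeta^0$. Formula (\ref{hyper}) also places each $\hat x_l$ within $O_\prec(\eta^{5/4}\omega^2)$ of the vertex of its hyperbola. So we may freeze the upper limits $\hat x_l$ in (\ref{theta}) at their values for $\zeta^0$, with an error $o(1)$ in $\Theta$.

\emph{Step 3: analyticity away from crossing $j$.} Let $x_j'=x_j-\sigma\zeta_j'/\bar w_j$. This point does not depend on $\zeta$, and $|x'_j-x_j|<r/2$. Let $|x-x_j'|>r$. We claim that each level on a given bond continues analytically to the complex disc $|\zeta-\zeta^0|\le\omega/10$, stays simple, and moves by less than $1$.

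If the two gaps adjacent to this level exceed $\delta$ for $h_0(x)$, then they exceed $\delta/2$ at $\zeta^0$. The claim follows from the Neumann series on a circle of radius $\delta/4$, because $|\zeta-\zeta^0|\,\|V\|\le\delta/20$.

Otherwise the level belongs to the bond of a crossing $i\ne j$ of $h_0$, with $|x-x_i|\le r/2$. Let $P$ be the spectral projection of that bond at $(x,\sigma)$, for $\zeta=\zeta^0$. Let $\Pi$ be the projection on the range of $X_j$. Lemmas \ref{overlap} and \ref{two} give $\|\Pi P\|\prec\eta^{1/2}$. For $a$ on the circle of radius $\eta/2\omega$ around the level,
\[
\|\Pi(h(x,\sigma)-a)^{-1}\Pi\|\prec\omega+1/d .
\]
Since $V=\Pi V\Pi$, the Neumann series again converges on the disc. This proves the claim.

By Cauchy's estimates, these levels agree on $Z$ with polynomials in $\zeta$ of degree $300$, up to $O(\omega^{-301})=o(\eta^3)$. Hence the region $|x-x_j'|>r$ contributes to $\Theta$ such a polynomial plus $o(1)$.

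\emph{Step 4: the signs.} For real $\zeta\in Z$ the levels stay simple on $|x-x_j'|\le r$ as well. Indeed, their gaps at $\zeta^0$ exceed $2\sigma/M$, and each level moves by at most $\sigma/2M$. So the eigenvectors can be chosen continuous on $[0,T/\eta]\times Z$. This agrees with our sign convention if we attach the random signs to the eigenvectors of $h_0(0)$ and choose those of $h(0,\sigma)$ close to them. At the points $\hat x_l\pm r$ the gaps are much larger than $\sigma$, so the eigenvectors there change by $o(1)$ over $Z$. Thus each $\chi_l$ is the same for all good $\zeta\in Z$.

\emph{Step 5: the singular term.} The interval $|x-x_j'|\le r$ enters $\Theta$ only through $\vartheta_{l_*}$. Put $g=\sigma(z+\zeta)$ and $w=\bar w_j$. By (\ref{hyper}), the integral of $g_k$ over this interval is
\[
r\sqrt{g^2+w^2r^2}+\frac{g^2}w\log\big(wr+\sqrt{g^2+w^2r^2}\big)-\frac{g^2}w\log|g|+o(\eta^2).
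\]
The first two terms are analytic and bounded on the disc of Step 3. Therefore $\Theta=\Phi(\zeta)+o(1)$ for good $\zeta\in Z$, where
\[
\Phi(\zeta)=p(\zeta)-\frac{n_{l_*}\omega^2}{\bar w_j}\,(z+\zeta)^2\log|z+\zeta|
\]
and $p$ is a real polynomial of degree at most $300$. Since $\bar w_j\prec1$ and $0<|z+\zeta|\le2\log N$ on $Z$, we have $|\Phi^{(301)}|\ge\omega$ there. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} gives
\[
\Big|\int_Ze^{i\Phi}\varphi\,d\zeta\Big|\le C\omega^{-1/301},
\]
with $C$ independent of $p$. Summing over $Z$ and accounting for the values that are not good, we obtain $\limsup|\E[\Psi e^{i\Theta}]|\le C/M$. As $M$ is arbitrary, (\ref{fourier}) follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Define $\cL^I$ for the Poisson model in the same way as $\cL_N^I$. If only the crossings with $b\le U$ are kept, then $\cU_N^I(\tau)$ and $\cL_N^I$ are almost surely continuous functions of the marked point process. Proposition \ref{phases} and (\ref{tail}) thus show that $(\cU_N^I,\cL_N^I)$ converges in law to $(\cU^I,\cL^I)$, jointly at finitely many times. Telescoping gives $\|\cU^{I'}(\tau)e_j-\cU^I(\tau)e_j\|\le\cL^I$ for $I'\supset I$. In view of Proposition \ref{product}, both claims of the theorem follow if $\E\cL^I\to0$ along an exhausting sequence of intervals.

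Conjugate a diagonal matrix by $L(y,\vartheta)$ and average over $\vartheta$. The result is diagonal, with the two entries exchanged with probability $e^{-y}$. Also $\int_0^\infty e^{-y}dy/\sqrt{\pi y}=1$. Hence $p_k(\tau)=\E|\cU^I(\tau)_{kj}|^2$ is the law of the walk on $I$ that starts at $j$ and crosses each inner bond $k$ at rate $\nu_k$.

Put $\epsilon_k=\min(1,\nu_k^{-1/2})$. Let $D_k$ be the sum of $\epsilon_l$ over the bonds between $j$ and $k$, and let $f_k=e^{D_k}$. Summation by parts gives
\[
\frac d{d\tau}\sum f_k^2p_k^2\le2\sum\nu_k(f_{k+1}-f_k)^2p_kp_{k+1}\le C\sum f_k^2p_k^2 .
\]
So $p_k\le Ce^{-D_k}$ on $[0,T]$, uniformly in $I$. The Poisson points on a boundary bond are independent of $\cU^I$. If $K=\max I$, the bond $K$ therefore contributes at most $C\nu_Ke^{-D_K/2}$ to $\E\cL^I$. In the bulk this tends to zero, and the lower end of $I$ is treated in the same way.

At the edge, suppose that $\liminf\nu_Ke^{-D_K/2}>0$. Then $\epsilon_K\le Ce^{-D_K/4}$. It follows that $e^{D_K/4}$ has bounded increments, so $D_K=O(\log K)$, and also that $\epsilon_K\to0$. Lemma \ref{gaps}(i) then gives $\mu_K\le C\epsilon_K$, whence $\sum_{k<K}\mu_k=O(\log K)$. But this sum is the mean distance between the first and the $K$-th point of the Airy$_1$ process, which grows like $K^{2/3}$. This contradiction proves the theorem. Since the flux through the boundary of $I$ tends to zero along a subsequence, we have also shown that the walk with rates $\nu_k$ does not explode. \qed

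\section{Kinetics of the GOE levels}

\begin{corollary}\label{kinetic}
Assume (\ref{range}) and let $\tau\le T$.

(i) The mean transition probabilities $\E|\cU_N(\tau)_{kj}|^2$ converge to the transition probabilities $p_\tau(j,k)$ of the walk with master equation
\begin{equation}\label{master}
\frac{dp_k}{d\tau}=\nu_k(p_{k+1}-p_k)+\nu_{k-1}(p_{k-1}-p_k),
\end{equation}
where $\nu_0=0$ at the edge.

(ii) Let free fermions initially fill the levels whose labels lie in a fixed set $F$, finite or infinite. The disorder-averaged law of any finitely many occupation numbers at time $\tau$ converges to that of the symmetric exclusion process with bond rates $\nu_k$, started from $F$.
\end{corollary}

\begin{proof}
Part (i) follows from the preceding section and bounded convergence.

For (ii), consider the action of $L(y,\vartheta)$ on an exterior power. It fixes the basis states in which the bond is empty or full, since $\det L=1$, and mixes the other states in pairs. Averaging over $\vartheta$ as before, we see that $\E|\det\cU(\tau)_{S,S_0}|^2$ is the transition probability $P_\tau(S_0,S)$ of the exclusion process between finite sets of equal size.

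The quantum probability that all levels of a finite set $S$ are occupied is $\sum_{S_0\subset F}|\det\cU_N(\tau)_{S,S_0}|^2$. The sum over all $S_0$ equals $1$, and so does $\sum_{S_0}P_\tau(S_0,S)$. By Scheff\'e's lemma the averaged probability converges to $\sum_{S_0\subset F}P_\tau(S_0,S)$. By self-duality \cite[Ch.~VIII]{Lig}, this is the probability that the exclusion process occupies $S$.
\end{proof}

\subsection{Bulk of the GOE spectrum}

Here $\eta^2=\rho(E)^2N^{3/2}v$, so (\ref{range}) covers the speeds
\[
N^{-5/2}\lesssim v\lesssim N^{-3/2-2c}.
\]
All the rates equal $\nu=2^{-5/4}\pi\Gamma(3/4)$, and $p_\tau(j,k)=e^{-2\nu\tau}I_{k-j}(2\nu\tau)$, where $I_n$ is the modified Bessel function. Since $\tau=\Delta\eta^3t$, the hopping rate in the time of (\ref{model}) is
\[
R=2^{-5/4}\pi\,\Gamma(3/4)\,\rho(E)^2N^{5/4}v^{3/2}.
\]
Start the limiting exclusion process from a filled Fermi sea on a ladder of spacing $\Delta$. By (\ref{master}) it absorbs energy at the rate $R\Delta$. In terms of the normalized variance of level velocities $C(0)=2/(N\Delta^2)$,
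\[
R\Delta=\frac\pi4\,\Gamma(3/4)\,C(0)^{3/4}\Delta^{1/2}v^{3/2}.
\]
This is Wilkinson's formula, in the form quoted in \cite[Eq.~(2)]{Sk}. Corollary \ref{kinetic}(ii) derives the occupation statistics of the ladder model of \cite{GKLZ} in this regime.

\subsection{Soft edge of the GOE spectrum}

Here $\eta^2=N^{5/6}v$ and $\ell=N^{-1/6}$, so (\ref{range}) covers $N^{-7/6}\lesssim v\le N^{-5/6-2c}$. At the slowest of these speeds, the kinetic time interval is the whole passage from $A$ to $B$. Let $C_1(\theta)$ be the curvature (\ref{curv}) of the lowest level of $H(\theta)$ in the direction $H'(\theta)$.

\begin{corollary}\label{ground}
(i) Let $v=\kappa N^{-7/6}$ with $\kappa>0$ fixed, and start (\ref{model}) in the ground state of $A$. The probability of finding the ground state of $B$ at $t=\pi/2v$ converges in law to $|\cU(\tau)_{11}|^2$, where $\tau=\frac\pi2\sqrt\kappa$. Its mean converges to $p_\tau(1,1)$, which decreases strictly from $1$ to $0$ as $\kappa$ runs from $0$ to $\infty$.

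(ii) For $z>0$,
\[
\lim_{N\to\infty}\Pp\Big(\max_{0\le\theta\le\pi/2}|C_1(\theta)|\le1+\frac z{N^{1/6}}\Big)=\exp\Big(-\frac{3q_1}z\sqrt{\frac\pi2}\,\Big).
\]
\end{corollary}

\begin{proof}
(i) The convergence is Theorem \ref{main}. The generator of (\ref{master}) is self-adjoint and has no null vector in $\ell^2$. So $p_\tau(1,1)$ is the Laplace transform of a probability measure on $(0,\infty)$.

(ii) Take $\eta=\ell$, $T=\pi/2$ and $\cB=\{1,2\}$. We have $N^{1/3}|C_1|=\sum_{j\ge2}W_{1j}^2/(a_j-a_1)$. On a regular path $a_3-a_1\ge\delta$ everywhere. Rigidity, Gaussian concentration and $\int\rho(E)\,dE/(E+2)=1$ show that the terms with $j\ge3$ add up to $N^{1/3}+O_\prec(1/\delta)$, uniformly in $x$. The term $j=2$ is at most $w_1^2/4g_1$, with equality at a crossing, and it is $O_\prec(1/\delta)$ where $g_1\ge\delta$. Hence
\[
N^{1/6}\big(\max|C_1|-1\big)=\max_{i:\,k_i=1}\frac{\bar w_i^2}{4b_i}+o(1).
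\]
The crossings with large $b_i$ are discarded by (\ref{tail}) with $p=4$. Theorem \ref{poisson} now gives the result, because the set $\{b<w^2/4z\}$ has intensity
\[
\frac\pi2\cdot\frac{q_1}{16\pi z}\int_0^\infty w^4e^{-w^2/8}\,dw=\frac{3q_1}z\sqrt{\frac\pi2}.\qedhere
\]
\end{proof}

\section*{Appendix A: Estimates for gaps, overlaps and pairs of levels}

\noindent\textbf{Proof of Lemma \ref{gaps}(i).} The joint density divided by $g_k$ is log-concave on the convex set of ordered spectra. By Pr\'ekopa's theorem its marginal $q_{k,N}$ is log-concave. Write $a_k=m-g/2$ and $a_{k+1}=m+g/2$. With $m$ and the other levels fixed, the same function is proportional to
\[
e^{-\ell^2g^2/8}\prod_{j\ne k,k+1}\big((a_j-m)^2-g^2/4\big)_+ .
\]
So $q_{k,N}$ is also nonincreasing. Convergence in law then implies that $q_{k,N}$ converges, at continuity points, to a nonincreasing log-concave function $q\not\equiv0$. Such a function is continuous near $0$ and has a finite positive limit $q_k$ there. For small fixed $\varepsilon$ and $g\le\varepsilon$,
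\[
q_{k,N}(\varepsilon)\le q_{k,N}(g)\le q_{k,N}(\varepsilon)^2/q_{k,N}(2\varepsilon).
\]
Letting $N\to\infty$ and then $\varepsilon\to0$ proves the first claims.

Next let $\gamma=\sup\{g:q(g)\ge q_k/e\}$. Then $1=\int gq\ge q_k\gamma^2/2e$. Log-concavity gives $q(g)\le q_ke^{1-g/\gamma}$, so $\mu_k\le Cq_k\gamma^3\le C\gamma$. Hence $q_k\le C_0\mu_k^{-2}$.

\medskip
\noindent\textbf{Proof of Lemma \ref{gaps}(ii).} Put $\phi=\ell x$ and $\varkappa=\ell^{-1}\sin\phi$, so that $|\varkappa|\asymp|x|$. Condition on $h(0)$ and on the eigenvectors $u_j$ of $h(x)$. The eigenvalues $a=(a_j)$ of $h(x)$ then have the density
\[
\mathcal P(a)\propto\prod_{i<j}(a_j-a_i)\,\exp\Big(-\sum_j\frac{(a_j-m_j)^2}{4\varkappa^2}\Big),\qquad m_j=\cos\phi\,\langle u_j,h(0)u_j\rangle .
\]
From $h(0)=\cos\phi\,h(x)-\varkappa h'(x)$ we obtain
\begin{equation}\label{force}
(a_j-m_j)/\varkappa^2=\ell^2a_j+W_{jj}(x)\cos\phi/\varkappa .
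\end{equation}
Outside an event of probability $N^{-D}$, rigidity holds with a factor $N^{\xi/10}$ and all $|W_{jj}(x)|\le N^\xi$. By rigidity there is an interval $[n,n']$ of at most $3N^\xi$ levels that contains the levels of $\cB^+$ and whose two bordering gaps are at least $N^{-\xi}$. At the edge we take $n=1$. A union bound lets us fix $n,n'$ at the cost of a factor $CN^{2\xi}$.

Let $\mathbf v$ be the vector supported on $[n,n']$ that is constant on $[n,k]$ and on $[k+1,n']$, with $\mathbf v_{k+1}-\mathbf v_k=1$ and $\sum\mathbf v_j=0$. Put $t_0=N^{-C\xi}\min(1,|x|)$ with a large constant $C$, and translate $a$ by $t\mathbf v$, where $0\le t\le t_0$. This preserves the ordering and the event $\mathcal E$, and increases $g_k$ by $t$. The factors of $\mathcal P$ change as follows.
\begin{itemize}
\item The Gaussian exponent changes by $O(1)$, by (\ref{force}) and $\sum\mathbf v_j=0$.
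\item No difference $a_j-a_i$ within $[n,n']$ decreases.
\item The logarithm of the product of the factors that join $[n,n']$ to an outside level $j$ changes by at most $N^{C'\xi}t\,\mathrm{dist}(a_j,[a_n,a_{n'}])^{-2}$, again because $\sum\mathbf v_i=0$. By (\ref{rigid}), the sum over $j$ is $O(1)$.
\end{itemize}
So if $g_k\le\varepsilon$ and $t\ge t_0/2$, then $\mathcal P(a+t\mathbf v)\ge c'(t_0/\varepsilon)\mathcal P(a)$. We may assume $\varepsilon\le t_0/4$, since otherwise there is nothing to prove. Values of $t\in[t_0/2,t_0]$ spaced by $2\varepsilon$ give at least $t_0/4\varepsilon$ disjoint translates, all contained in $\mathcal E$. The probability in question is therefore at most $C(\varepsilon/t_0)^2\Pp(\mathcal E)$. Renaming $\xi$ completes the proof.

\medskip
\noindent\textbf{Proof of Lemma \ref{overlap}.} Put $u=u_j(x)$, $Q=1-uu^T$ and $\varkappa=\ell^{-1}\sin(\ell(x'-x))$. Then $Qh(x')u=\varkappa Qh'(x)u$. Given $h(x)$, the vector $Qh'(x)u$ is standard normal in $u^\perp$ and independent of $Qh(x')Q$. Let $\gamma_i$ be its coordinates in the eigenbasis of $Qh(x')Q$ on $u^\perp$, and let $m_i$ be the corresponding eigenvalues. The eigenvalue equation gives
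\[
\langle u,u_k(x')\rangle^{-2}=1+\varkappa^2\sum_i\frac{\gamma_i^2}{(m_i-a_k(x'))^2}.
\]
Keep the terms with $k\le i\le k+N^\xi$. By interlacing and rigidity their denominators are at most $CN^{2\xi}$. Their numerators add up to at least $1$, outside an event of probability $N^{-D}$. Since $|\varkappa|\asymp|x-x'|$, the lemma follows.

\medskip
\noindent\textbf{Proof of Lemma \ref{two}.} By (\ref{lip}), along the segment $g_k\prec\eta^{1/2}$ and $g_{k\pm1}\ge d/2$. Let $P$ project on the two levels, and let $\partial,\partial'\in\{\partial_x,\partial_s\}$. For $m\in\{k,k+1\}$,
\[
(\partial P)u_m=\sum_{j\ne k,k+1}\frac{(\partial h)_{jm}}{a_m-a_j}\,u_j .
\]
Parallel transport means $\dot f=\dot Pf$. Thus $\dot f\prec1/d$ by (\ref{rigid}), and the derivative of $f^Thf$ is $f^T\dot hf$. In the instantaneous eigenbasis, the derivative of $f^T(\partial'h)f$ in the direction $\partial$ has the entries
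\[
(\partial\partial'h)_{mn}+\sum_{j\ne k,k+1}\Big(\frac{(\partial h)_{mj}(\partial'h)_{jn}}{a_m-a_j}+\frac{(\partial'h)_{mj}(\partial h)_{jn}}{a_n-a_j}\Big).
\]
We bound the bracket $[\,\cdot\,]$ of this matrix, whose length does not depend on the basis. The first term contributes $\ell^2g_k$ if $\partial=\partial'$, and $O_\prec(\ell)$ otherwise. Given $h$, the sum is a quadratic form in independent normal variables. Its fluctuation is $O_\prec\big((\sum_{m,j}(a_m-a_j)^{-2})^{1/2}\big)=O_\prec(1/d)$. Its mean vanishes unless $\partial=\partial'$ and $m=n$, when it is $2\sum_j(a_m-a_j)^{-1}$. At the edge this mean is of order $N^{1/3}$. Only the difference between $m=k$ and $m=k+1$ enters the bracket, however, and that difference is $O_\prec(g_k/d^2)$.

Thus $[f^T(\partial'h)f]$ has derivative $O_\prec(1/d)$ along the segment. Since $g_k=|[f^Thf]|$ and $w_k=|[f^T(\partial_xh)f]|$, all three formulas follow.

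\section*{Appendix B: Adiabatic and Landau--Zener asymptotics}

\noindent\textbf{Two levels.} Consider
\[
i\eta^2\psi'=\frac12\begin{pmatrix}-g&wx\\ wx&g\end{pmatrix}\psi .
\]
Pass to the adiabatic basis and remove the dynamical phases, measured from $x=0$. The amplitudes $\mathbf c$ obey
\[
\mathbf c'=\pm\gamma\begin{pmatrix}0&-e^{-i\phi}\\ e^{i\phi}&0\end{pmatrix}\mathbf c,\qquad \gamma=\frac{gw}{2(g^2+w^2x^2)},\qquad \phi'=\frac{\sqrt{g^2+w^2x^2}}{\eta^2},
\]
where the sign is the direction in which the eigenvectors turn. We have $\int\gamma=\pi/2$, and $\gamma/\phi'$ is monotone on each half-line. One integration by parts shows that, for $x\ge0$, the evolution over $[x,\infty)$ or over $(-\infty,-x]$ is
\begin{equation}\label{ends}
1+O\big(\eta^2w/(g^2+w^2x^2)\big).
\end{equation}
The evolution over the whole line lies in $SU(2)$. By scaling it is a continuous function of $y=\pi g^2/(2\eta^2w)$ alone. We define $\alpha(y)$ to be its first diagonal entry. The off-diagonal entries are real, because $\gamma$ is even and $\phi$ is odd. Their modulus is $e^{-y/2}$ by the Landau--Zener formula \cite{LZ}. So the evolution is $L(y,0)$ for one sign and $L(y,\pi)$ for the other, and this fixes the convention for $\chi_i$. Taking $x=0$ in (\ref{ends}) gives the bound in (\ref{L}).

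\medskip
\noindent\textbf{Proof of Proposition \ref{product}.} Assume that the path is regular. Divide $[0,\tau/\eta]$ into the windows $|x-x_i|\le r$ and the stretches between them. With probability $1-o(1)$ the endpoints lie in no window.

\emph{Windows.} Let $f$ be the parallel frame of Lemma \ref{two}. If $i\eta^2\mathbf c'=(f^Thf)\mathbf c$, then $f\mathbf c$ solves (\ref{scaled}) up to the source term $i\eta^2f'\mathbf c$. The resulting error over the window is $O_\prec(r/d)$. The other levels of $I$ are transported adiabatically with the same error, by (\ref{lip}).

The trace of $f^Thf$ cancels against the dynamical phases. By Lemma \ref{two}, its traceless part differs from the two-level Hamiltonian above by $O_\prec(r^2/d)$. This changes the evolution and the phases by $O_\prec(r^3/d\eta^2)=O_\prec(\eta^{3/10})$. It changes the eigenvectors by $O_\prec(\omega\eta^{1/2})$, since $\bar g_i\ge\eta/\omega$. Extending the window to the whole line costs $O(\eta^2\omega^2/r^2)$, by (\ref{ends}). Measuring the phases from $0$ instead of $x_i$ produces the integral in (\ref{theta}). Thus the window acts on vectors supported in $I$ as $L_i+O(\eta^{1/4})$. The total error from all windows is $O(\omega^3\eta^{1/4})=o(1)$.

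\emph{Stretches.} We use the first adiabatic correction \cite{Kato}. Let $k\in I$ and $W=h'$. Let $G$ be the inverse of $h-a_k$ on $u_k^\perp$, extended by zero, and put $z=Gu_k'=-G^2Wu_k$. Then
\[
(i\eta^2\partial_x-h+a_k)(u_k+i\eta^2z)=-\eta^4z' .
\]
So a stretch $[x,x']$ maps $e_k$ to itself, up to the error
\[
\eta^2\Big(\|z(x)\|+\|z(x')\|+\int_x^{x'}\|z'\|\Big).
\]
On the stretches $g_{k-1},g_k\ge\delta$, so $\|z\|\prec\delta^{-2}$. All boundary terms together are therefore $O_\prec(\omega^3\eta^2/\delta^2)=o(1)$.

Put $P=u_ku_k^T$ and $\tilde W=W-W_{kk}$. We have $G'=-G\tilde WG+G^2WP+PWG^2$ and $Gh''u_k=0$, whence
\[
z'=\big(G\tilde WG^2W+2G^2\tilde WGW-PWG^3W\big)u_k .
\]
Given $h(x)$, the $k$-th column of $W$ in the eigenbasis is independent of the block of $W$ on $u_k^\perp$. Taking second moments term by term gives
\[
\E\big[\,\|z'\|\;\big|\;h(x)\big]\le C(\Tr G^2)^{3/2}\prec\min(1,g_{k-1},g_k)^{-3}.
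\]
By Lemma \ref{gaps}(i),
\[
\eta^2\,\E\int_0^{T/\eta}\|z'\|\,\mathbf 1\{g_{k-1},g_k\ge\delta\}\,dx\prec\frac\eta\delta=\omega^{-2}.
\]

Finally, compare the true evolution with $\cU_N^I$ piece by piece, applying each piece to the vector $\cU_N^Ie_j$, which is supported in $I$. By unitarity the errors add. A window on a boundary bond contributes its term of $\cL_N^I$, and all other errors add up to $o(1)$ in probability. \qed

\begin{thebibliography}{99}
\bibitem{TW} C.A. Tracy and H. Widom, {\it Commun. Math. Phys.} {\bf 177}, 727 (1996); J. Ram\'irez, B. Rider and B. Vir\'ag, {\it J. Amer. Math. Soc.} {\bf 24}, 919 (2011).
\bibitem{ZD} J. Zakrzewski and D. Delande, {\it Phys. Rev. E} {\bf 47}, 1650 (1993).
\bibitem{vO} F. von Oppen, {\it Phys. Rev. Lett.} {\bf 73}, 798 (1994) and {\it Phys. Rev. E} {\bf 51}, 2647 (1995); Y.V. Fyodorov and H.-J. Sommers, {\it Z. Phys. B} {\bf 99}, 123 (1995).
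\bibitem{F} Y.V. Fyodorov, Level curvature distribution: from bulk to the soft edge of random Hermitian matrices, arXiv:1108.0950.
\bibitem{Gaspard} P. Gaspard, S.A. Rice, H.J. Mikeska and K. Nakamura, {\it Phys. Rev. A} {\bf 42}, 4015 (1990).
\bibitem{W} M. Wilkinson, Statistical aspects of dissipation by Landau--Zener transitions, {\it J. Phys. A} {\bf 21}, 4021 (1988).
\bibitem{ZK} M. Wilkinson, {\it J. Phys. A} {\bf 22}, 2795 (1989); J. Zakrzewski and M. Ku\'s, {\it Phys. Rev. Lett.} {\bf 67}, 2749 (1991).
\bibitem{LZ} L.D. Landau, {\it Phys. Z. Sowjetunion} {\bf 2}, 46 (1932); C. Zener, {\it Proc. R. Soc. Lond. A} {\bf 137}, 696 (1932).
\bibitem{Sk} M.A. Skvortsov, Quantum correction to the Kubo formula in closed mesoscopic systems, arXiv:cond-mat/0211200.
\bibitem{GKLZ} A. Grabarits, M. Kormos, I. Lovas and G. Zar\'and, Classical theory of quantum work distribution in chaotic fermion systems, arXiv:2107.10245.
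\bibitem{Hag} G.A. Hagedorn, {\it Commun. Math. Phys.} {\bf 136}, 433 (1991); A. Joye, {\it Asymptotic Anal.} {\bf 9}, 209 (1994).
\bibitem{BAB} G. Ben Arous and P. Bourgade, {\it Ann. Probab.} {\bf 41}, 2648 (2013); R. Feng, G. Tian and D. Wei, {\it Geom. Funct. Anal.} {\bf 29}, 1794 (2019).
\bibitem{CEHK} G. Cipolloni, L. Erd\H os, J. Henheik and O. Kolupaiev, Eigenvector decorrelation for random matrices, arXiv:2410.10718; Z. Bao and G. Cipolloni, Numerical radius of non-Hermitian random matrices, arXiv:2510.02667.
\bibitem{Mehta} M.L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{Dob} R.L. Dobrushin, {\it Ukrain. Mat. Zh.} {\bf 8}, 127 (1956).
\bibitem{EYY} L. Erd\H os, H.-T. Yau and J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, {\it Adv. Math.} {\bf 229}, 1435 (2012).
\bibitem{EY} L. Erd\H os and H.-T. Yau, Gap universality of generalized Wigner and $\beta$-ensembles, {\it J. Eur. Math. Soc.} {\bf 17}, 1927 (2015).
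\bibitem{Bo} P. Bourgade, Extreme gaps between eigenvalues of Wigner matrices, {\it J. Eur. Math. Soc.} {\bf 24}, 2823 (2022).
\bibitem{Stein} E.M. Stein, {\it Harmonic Analysis} (Princeton University Press, 1993).
\bibitem{Lig} T.M. Liggett, {\it Interacting Particle Systems} (Springer, 1985).
\bibitem{Kato} T. Kato, {\it J. Phys. Soc. Japan} {\bf 5}, 435 (1950).
\end{thebibliography}

\end{document}
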